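\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\diam}{diam}

\title[Quasi-convex optimization over arbitrary convex bodies]{On quasi-convex optimization over arbitrary convex bodies by a comparison oracle}
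\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Derivative-free methods in $\R^n$ are often obtained from gradient methods by spending about $n$ queries on each gradient, and so their cost depends strongly on the geometry of the problem. We show that this dependence can be removed, up to logarithmic factors. Let $Q$ be any convex body, and let $f$ be a continuous quasi-convex function on $Q$ with a minimizer $x_*$ and with no plateau above its minimum. We give a randomized method that uses $\widetilde{\mathcal O}(n/\eps^2)$ exact comparisons of function values and, with probability at least $3/4$, finds a point as good as the worst point of $(1-\eps)x_*+\eps Q$. No smoothness is assumed. We also prove a lower bound for every $Q$. As a result, for all $Q$ and all $\eps\le 1/16$, the randomized comparison complexity is $\min\{n/\eps^2,n^2\}$ up to a factor polylogarithmic in $n/\eps$. The same holds for convex functions and exact function values when $\eps$ is below an inverse polylogarithm of $n$. Only oracle calls are counted, and we do not claim polynomial running time. The main new tool is a sub-Gaussian bound for the Laplace transform of an isotropic log-concave measure on a convex body.
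\end{abstract}

\maketitle

\section{Introduction}

In many problems of learning, control and design, the objective is available only through experiments. Its gradient is then out of reach. When the experiment is a human judgment, even its value may be unavailable, and all that can be observed is which of two alternatives is better. Since experiments are expensive, the basic question is how many of them are needed, and which features of the problem determine this number.

For gradient methods, one decisive feature is geometry. To minimize a convex function over a convex body in $\R^n$ with relative accuracy $\eps$, about $1/\eps^2$ gradients suffice on the Euclidean ball, whereas $\Omega(n)$ are necessary on the cube even for constant $\eps$ \cite{NY}. Derivative-free theory has a similar shape. For Lipschitz convex functions in Euclidean geometry, $\mathcal O(n/\eps^2)$ function values suffice \cite{Duchi,Shamir}. There are counterparts for some other geometries \cite{Duchi,Akhavan}, and an $\widetilde{\mathcal O}(n/\eps^2)$ bound for submodular functions \cite{ALS}. Here $\widetilde{\mathcal O}$ hides powers of $\log(3n/\eps)$. For an arbitrary convex body, the best published bound known to us is $\widetilde{\mathcal O}(n^2)$, due to Protasov \cite{Protasov}; see also \cite{LSV}. Strong lower bounds are recent, and concern the Euclidean ball. Kerger \cite{Kerger} proved a nearly quadratic bound for deterministic methods, and Zhang, Zhang, Qi and Lin \cite{ZZQL} proved the bound $\min\{n/\eps^2,n^2\}$, up to a logarithm, for randomized ones.

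The \emph{comparison oracle} returns only the order of two function values. Karabag, Neary and Topcu \cite{KNT} used it to find the sign of a directional derivative. Zhang and Li \cite{ZL} recovered the gradient direction of a smooth function from $\widetilde{\mathcal O}(n)$ comparisons, and Richt\'arik and Mahran \cite{RM} built on this an accelerated method for smooth convex functions.

Comparisons do not change under increasing transformations of the objective, so quasi-convex functions are their natural setting. The classical method here is normalized gradient descent \cite{Nesterov84,Kiwiel,HLS}. Gasnikov et al.\ \cite{Gasnikov} combined it with the estimator of \cite{ZL}. For smooth strictly quasi-convex functions they obtained the bound $\widetilde{\mathcal O}(nD^2/\eps^2)$, where $D$ bounds the distance to a solution, and they asked whether it can be improved and what happens without smoothness. Their setting has a general norm, but the descent inequality in their proof is the Euclidean one, and the gradient is assumed to be bounded away from zero. Scheinberg and Xiong \cite{SX} obtained a Euclidean bound of the same order under regularity and growth conditions on the level sets. In a general norm this approach meets a real obstacle: on the cube, $\Omega(n)$ gradient directions at $n$ comparisons each cost $\Omega(n^2)$.

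In this paper we show that the rate $n/\eps^2$ nevertheless holds in every geometry, and that no geometry allows a substantially better rate until the cutting-plane bound $n^2$ takes over. We consider continuous quasi-convex functions without plateaus on a convex body $Q$, with accuracy measured relative to $Q$. For every $Q$ and every $\eps\le 1/16$, the randomized comparison complexity satisfies
\begin{equation}\label{eq:main}
\frac{\min\{n/\eps^2,\,n^2\}}{C\log^C(3n)}\le \mathrm{Comp}(Q,\eps)\le C\min\{n/\eps^2,\,n^2\}\,\log^C(3n/\eps),
\end{equation}
where $C$ is an absolute constant (Theorem~\ref{thm:final}). The upper bound $\widetilde{\mathcal O}(n/\eps^2)$ is the main result (Theorem~\ref{thm:upper}). It gives, by a randomized method, the guarantee of \cite{Gasnikov} in every norm, with no Lipschitz condition or uniform lower bound on the gradient. It also applies to convex functions given by their values. The lower bound uses only convex functions.

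Our method is exponential weights on $Q$, that is, mirror descent with the entropic barrier \cite{BE}. It never recovers a typical gradient in full. It uses a nearly unbiased estimate whose expected cost is proportional to the progress that this particular gradient guarantees. The estimate combines randomized multilevel Monte Carlo \cite{RG} with a recovery step in the spirit of \cite{CT,PVY}. Occasionally it is very long in the local norm of the barrier, and then the usual self-concordance argument fails. We overcome this by proving that the Laplace transform of an isotropic log-concave measure is sub-Gaussian on a convex set which, after a polylogarithmic dilation, has large Gaussian measure (Theorem~\ref{thm:laplace}). The proofs rely on results of Eldan and Lehec \cite{EL}, Klartag \cite{Klartag}, Klartag and Lehec \cite{KLslicing}, and Bizeul and Klartag \cite{BK}. For the lower bound we use the posterior-mean method of \cite{ZZQL} and transfer it from the ball to an arbitrary body.

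Some questions remain. We count only oracle calls and allow exact real arithmetic. The method uses a norm defined through large nets, and we do not know how to implement it in polynomial time. It also compares very close points, so it needs an exact oracle. We have not tried to optimize the logarithmic factors.

The rest of the paper has five sections. Sect.~\ref{sec:basics} contains the definitions and the known results that we use. Sect.~\ref{sec:laplace} proves the bound for the Laplace transform. Sect.~\ref{sec:estimation} constructs the estimator. Sect.~\ref{sec:method} presents the method and its analysis, and Sect.~\ref{sec:lower} proves the lower bound.

\section{Fundamentals and basic definitions}\label{sec:basics}

Let $Q\subset\R^n$ be a known convex body, that is, a compact convex set with non-empty interior. We consider the problem
\[
\min_{x\in Q}f(x),
\]
fix a solution $x_*$, and write $f^*=f(x_*)$.

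We denote by $|\cdot|$ the Euclidean norm, by $\BB$ its unit ball, and by $G$ a standard Gaussian vector in $\R^n$. For a convex body $P$ with $0\in\inter P$ we put $\|u\|_P=\inf\{t>0:u\in tP\}$. The letters $C,c$ denote positive absolute constants, which may change from line to line. A \emph{polylogarithm} is a quantity of the form $C\log^C(3n)$.

\begin{definition}[Quasi-convexity without plateaus]
The class $\cF(Q)$ consists of the continuous functions $f:Q\to\R$ that have convex sublevel sets and are not constant on any non-empty open subset of $\{f>f^*\}$.
\end{definition}

This class contains all continuous convex functions. It also contains the restrictions to $Q$ of the \emph{strictly quasi-convex} functions of \cite{HLS}, that is, of the differentiable quasi-convex functions whose gradient vanishes only at global minimizers.

\begin{lemma}\label{lem:normal}
Let $f\in\cF(Q)$, $x\in\inter Q$ and $f(x)>f^*$. Then $x$ lies on the boundary of $K_x=\{y\in Q:f(y)\le f(x)\}$. Hence there is a vector $g(x)\ne0$ with
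\begin{equation}\label{eq:normal}
\ip{g(x)}{y-x}\le0\qquad\forall y\in K_x .
\end{equation}
\end{lemma}
\begin{proof}
The convex set $\{f<f(x)\}$ does not contain $x$, so it lies in a closed half-space with $x$ on its boundary. If a ball around $x$ were contained in $K_x$, then $f$ would equal $f(x)$ on an open half of this ball.
\end{proof}

We fix a measurable choice of $g$ and call it the gradient direction. For a strictly quasi-convex function we take $g=\nabla f$.

\begin{definition}[Accuracy]
Let $0<\eps<1$ and $Q_\eps=(1-\eps)x_*+\eps Q$. A point $\widehat x\in Q$ is an \emph{$\eps$-solution} if $f(\widehat x)\le\max_{Q_\eps}f$. A point $x\in\inter Q$ is \emph{$\eps$-good} if $f(x)=f^*$, or if $\ip{g(x)}{y-x}>0$ for some $y\in Q_\eps$.
\end{definition}

By \eqref{eq:normal}, an $\eps$-good point is an $\eps$-solution. If $f$ is convex, every $\eps$-solution has relative error at most $\eps$:
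\begin{equation}\label{eq:relative}
f(\widehat x)-f^*\le\eps\left(\max\nolimits_Q f-f^*\right).
\end{equation}

\begin{definition}[Comparison oracle \cite{ZL}]
Given two points $x,y$, the comparison oracle returns a true statement among ``$f(x)\ge f(y)$'' and ``$f(x)\le f(y)$''. Ties are resolved by an arbitrary fixed rule.
\end{definition}

As usual, oracles and methods are assumed to be measurable.

We now collect the tools. A probability measure is \emph{isotropic} if it has mean $0$ and covariance $I$. We write $H(\nu)$ for the differential entropy and $\KL(\nu\|\mu)$ for the relative entropy. The following facts are classical; see \cite{BGVV}. Marginals of log-concave functions are log-concave (Pr\'ekopa). A density of the form $e^{-a|x|^2/2}$ times a log-concave function has covariance at most $I/a$ (Brascamp--Lieb). By Borell's lemma, a log-concave real variable satisfies $\E Y^2\le C(\E|Y|)^2$, and an isotropic log-concave vector satisfies
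\begin{equation}\label{eq:borell}
\log\E e^{\ip uX}\le C|u|^2\qquad\text{for }|u|\le c.
\end{equation}
By Jensen's inequality and Gaussian concentration, every seminorm $\cN$ satisfies
\begin{equation}\label{eq:gauss}
\cN(u)\le2|u|\,\E\cN(G),\qquad \PP\{\cN(G)>(1+2t)\,\E\cN(G)\}\le e^{-t^2/2}.
\end{equation}

We also need three deep results.

\begin{theorem}\label{thm:known}
There is a polylogarithm $\Lambda_0$ such that every isotropic log-concave vector $X$ in $\R^n$ has the following properties.
\begin{enumerate}
\item[(a)] The density of $X$ is at most $C^n$.
\item[(b)] $\E\cN(X)\le\Lambda_0\,\E\cN(G)$ for every seminorm $\cN$.
\item[(c)] If $X$ takes values in a convex body $P$, then $\E\|G\|_P\le\Lambda_0$.
\end{enumerate}
\end{theorem}

Part (a) is the slicing theorem of Klartag and Lehec \cite{KLslicing}. Part (b) is the inequality of Eldan and Lehec \cite{EL}, combined with Klartag's bound for the Kannan--Lov\'asz--Simonovits constant \cite{Klartag}. Part (c) is the $M$-estimate in the isotropic position of Bizeul and Klartag \cite{BK}, which does not require symmetry. The form stated here also follows from the case of uniform measures: Ball's body $K_{n+1}$ of the law of $X$ is centered, lies in $eP$, and has covariance between $cI$ and $CI$; see \cite{BGVV}.

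\section{The Laplace transform of a log-concave measure}\label{sec:laplace}

In this section $\mu$ is an isotropic log-concave measure on $\R^n$ with compact support. We put
\[
\varphi(u)=\log\int e^{\ip ux}\,d\mu(x),\qquad B_p=\{y:\varphi^*(y)\le p\},
\]
where $\varphi^*$ is the Legendre transform of $\varphi$. Since $\varphi^*$ is convex and non-negative, and $\varphi^*(0)=0$, we have
\begin{equation}\label{eq:scaling}
(q/p)B_p\subset B_q\qquad\text{for }0<q\le p .
\end{equation}

Our aim is to extend \eqref{eq:borell} to vectors $u$ of length almost $\sqrt n$. This cannot be done in all directions. For independent exponential coordinates, for example, one has to keep $\max_i|u_i|$ small. We show that every $\mu$ admits a norm that plays the role of $\max_i|u_i|$. The key step is a covering bound for $B_p$, related to the Sudakov-type problems studied in \cite{Latala,MMP}.

We use standard properties of exponential families \cite[Chapter~9]{BN}. Let $T(x)$ be a bounded vector statistic whose law under $\mu$ gives no mass to any hyperplane, and let $\Gamma(v)=\log\E_\mu e^{\ip vT}$. Then $\Gamma^*$ has an open domain, is smooth there, and has compact sublevel sets. For $t$ in this domain, the probability measure $\nu\propto e^{\ip{\nabla\Gamma^*(t)}{T}}\mu$ satisfies $\E_\nu T=t$ and $\KL(\nu\|\mu)=\Gamma^*(t)$. For every $t$, any probability measure $\nu$ with $\E_\nu T=t$ has $\KL(\nu\|\mu)\ge\Gamma^*(t)$.

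The first lemma says that large variance in many directions is expensive.

\begin{lemma}\label{lem:dimension}
There is an absolute constant $s_0$ with the following property. Let $\nu$ be a log-concave probability measure whose marginal on a $d$-dimensional subspace $E$ has covariance $sI_E$. Then
\[
d\log(s/s_0)\le2\KL(\nu\|\mu).
\]
\end{lemma}
\begin{proof}
Let $\nu_E,\mu_E$ be the marginals. Theorem~\ref{thm:known}(a) gives $H(\nu_E)\ge\frac d2\log s-Cd$.

Let $e^{-V}$ be the density of $\mu_E$, and let $x_0$ minimize $V$. Since $\mu_E$ is isotropic, $V(x_0)\le H(\mu_E)\le\frac d2\log(2\pi e)$. By convexity,
\[
\int_E e^{-V(x)/2}dx\le e^{V(x_0)/2}\int_E e^{-V((x+x_0)/2)}dx=2^de^{V(x_0)/2}\le e^{Cd}.
\]
Gibbs' inequality now yields
\[
H(\nu_E)\le\tfrac12\E_{\nu_E}V+Cd=\tfrac12H(\nu_E)+\tfrac12\KL(\nu_E\|\mu_E)+Cd .
\]
Thus $H(\nu_E)\le\KL(\nu\|\mu)+2Cd$. It remains to compare the two bounds for $H(\nu_E)$.
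\end{proof}

The next lemma says that the mean of $\mu$ can be moved without inflating the covariance, at only a logarithmic extra cost.

\begin{lemma}\label{lem:localize}
Let $p\ge1$ and $y\in B_p$. There is a log-concave probability measure $\nu$ with mean $y$ such that $\Cov(\nu)\preceq es_0I$ and $\KL(\nu\|\mu)\le Cp\log(3p)$.
\end{lemma}
\begin{proof}
Take $T(x)=(x-y,\,(x-y)(x-y)^\top)$, where the second component lies in the space of symmetric matrices. For $s>0$ put
\[
\psi(s)=\min\{\Gamma^*(0,S):S\preceq sI\}.
\]
The point $y$ is interior to the support of $\mu$, so the uniform measure on a small ball around $y$ shows that $\psi(s)<\infty$. The function $\psi$ is convex and non-increasing.

We first bound $\psi$ for large $s$. Let $\nu_0$ be the exponential tilt of $\mu$ with mean $y$. It is log-concave, and $\KL(\nu_0\|\mu)=\varphi^*(y)\le p$. For a unit vector $u$, Gibbs' inequality and \eqref{eq:borell} give
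\[
c\,\E_{\nu_0}|\ip uX|\le p+\log\E_\mu e^{c|\ip uX|}\le p+C.
\]
By Borell's lemma, $\Cov(\nu_0)\preceq s_1I$ with $s_1=Cp^2\ge es_0$. Hence $\psi(s_1)\le p$.

Now fix $s>s_0$. Let $S$ attain the minimum, and write $\nabla\Gamma^*(0,S)=(v,-A/2)$. Optimality means that $\tr A(S'-S)\le0$ for all $S'\preceq sI$. Therefore $A\succeq0$ and $A(sI-S)=0$. In particular, the probability measure
\[
\nu_s\propto\exp\left(\ip v{x-y}-\tfrac12\ip{A(x-y)}{x-y}\right)\mu
\]
is log-concave. It has mean $y$, covariance $S$, and relative entropy $\psi(s)$. For $S'\preceq s'I$, convexity gives
\[
\Gamma^*(0,S')\ge\psi(s)-\tfrac12\tr A(S'-S)\ge\psi(s)-\tfrac12(s'-s)\tr A .
\]
So $\psi'(s)=-\frac12\tr A$ wherever $\psi$ is differentiable.

Let $E$ be the range of $A$ and $d=\dim E$. On $E$ we have $S=sI$. Along an eigenvector of $A$ with eigenvalue $a>0$, the marginal density of $\nu_s$ is $e^{-at^2/2}$ times a log-concave function. Its variance is $s$, so $s\le1/a$. Consequently $\tr A\le d/s$, and Lemma~\ref{lem:dimension} gives
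\[
-\psi'(s)\le\frac d{2s}\le\frac{\psi(s)}{s\log(s/s_0)}\qquad\text{for almost all }s>s_0 .
\]
Thus the locally Lipschitz function $\psi(s)\log(s/s_0)$ is non-decreasing. It follows that $\psi(es_0)\le p\log(s_1/s_0)\le Cp\log(3p)$, and we take $\nu=\nu_{es_0}$.
\end{proof}

\begin{lemma}\label{lem:cover}
There is a polylogarithm $\lambda$ such that, for $1\le p\le n$, the set $B_p$ is covered by at most $e^{\lambda p}$ Euclidean balls of radius $\lambda\sqrt p$.
\end{lemma}
\begin{proof}
Let $q=Cp\log(3p)$ be the bound of Lemma~\ref{lem:localize}, and let $M=\lceil e^{2q+2}\rceil$. Take distinct points $y_1,\dots,y_M\in B_p$, let $\nu_1,\dots,\nu_M$ be the corresponding measures, and put
\[
\cN(x)=\max_{i\ne j}\frac{|\ip x{y_i-y_j}|}{|y_i-y_j|}.
\]
Then $\E\cN(G)\le C\sqrt q$. Apply Theorem~\ref{thm:known}(b) to the isotropic image of $\nu_i$. Since $\Cov(\nu_i)\preceq es_0I$, we obtain
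\[
\E_{\nu_i}\cN(X-y_i)\le\Lambda_0\,\E\cN\big(\Cov(\nu_i)^{1/2}G\big)\le C\Lambda_0\sqrt q=:r .
\]
So the set $A_i=\{x:\cN(x-y_i)\le2r\}$ has $\nu_i(A_i)\ge1/2$. The data processing inequality gives
\[
q\ge\nu_i(A_i)\log\frac1{\mu(A_i)}-\log2,
\]
whence $\mu(A_i)\ge e^{-2q}/4>1/M$. Therefore two of the sets intersect, and for them $|y_i-y_j|=\cN(y_i-y_j)\le4r$.

Thus a maximal subset of $B_p$ with pairwise distances greater than $4r$ has fewer than $M$ points. The balls of radius $4r$ around these points cover $B_p$.
\end{proof}

\begin{theorem}\label{thm:laplace}
There is a polylogarithm $\Lambda\ge\max\{\Lambda_0,1\}$ with the following property. For every compactly supported isotropic log-concave measure $\mu$ on $\R^n$ there is a norm $\cN_\mu\ge|\cdot|/(2\sqrt n)$ such that $\E\cN_\mu(G)\le1$ and
\begin{equation}\label{eq:laplace}
\log\int e^{\ip ux}\,d\mu(x)\le\Lambda|u|^2\qquad\text{whenever }\ \cN_\mu(u)\le1/\Lambda .
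\end{equation}
\end{theorem}
\begin{proof}
We use chaining. Let $K=\lfloor\log_2n\rfloor$. By Lemma~\ref{lem:cover}, for $0\le j\le K$ the set $2^{-j}B_{2^j}$ has a $\lambda2^{-j/2}$-net $W_j$ with at most $\exp(\lambda2^j)$ points. Since \eqref{eq:borell} implies $B_1\subset C\BB$, we may take $W_0=\{0\}$. For $j\ge1$ let $U_j$ be the set of vectors in $W_j-W_{j-1}$ of length at most $3\lambda2^{-j/2}$. Define
\[
\cN_1(u)=\sum_{j=1}^K\max_{w\in U_j}|\ip uw| .
\]
The Gaussian mean of the $j$-th term is at most $C\lambda2^{-j/2}\sqrt{\lambda2^j}$. Hence $\E\cN_1(G)\le\lambda_1:=C\lambda^{3/2}\log(3n)$. We set
\[
\cN_\mu(u)=\frac{\cN_1(u)}{2\lambda_1}+\frac{|u|}{2\sqrt n},
\]
so that $\E\cN_\mu(G)\le1$.

Let $p=2^k$ with $0\le k\le K$, and let $y\in B_p$. By \eqref{eq:scaling}, $y/p\in2^{-j}B_{2^j}$ for all $j\le k$. Let $w_j\in W_j$ be nearest to $y/p$. Then $w_j-w_{j-1}\in U_j$ and $|y/p-w_k|\le\lambda/\sqrt p$. Summing the increments, we get
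\begin{equation}\label{eq:chain}
\ip uy\le p\,\cN_1(u)+\lambda\sqrt p\,|u|\qquad\forall y\in B_p .
\end{equation}

Let $\Lambda\ge\max\{4\lambda_1,8\lambda\}$ and $\cN_\mu(u)\le1/\Lambda$. Then $\cN_1(u)\le1/2$ and $4\lambda^2|u|^2\le n/4$. Let $p$ be the least power of two with $p\ge\max\{1,4\lambda^2|u|^2\}$. Then $p\le2^K$, and \eqref{eq:chain} gives $\ip uy\le p$ on $B_p$. If $p<\varphi^*(y)<\infty$, then $py/\varphi^*(y)\in B_p$, so $\ip uy\le\varphi^*(y)$. Therefore
\[
\varphi(u)=\sup_y\left(\ip uy-\varphi^*(y)\right)\le p\le\max\{1,8\lambda^2|u|^2\}.
\]
After enlarging $\Lambda$, this proves \eqref{eq:laplace} for $|u|\ge c$. For $|u|\le c$ we use \eqref{eq:borell}.
\end{proof}

\section{Estimation of the gradient direction by few comparisons}\label{sec:estimation}

A \emph{sign query} to an unknown vector $g$ takes a vector $z$ and returns a true statement among ``$\ip gz\ge0$'' and ``$\ip gz\le0$''. For smooth functions, one comparison answers such a query approximately; this is the directional preference of \cite{KNT,ZL}. We first show that at a random point it answers exactly, with high probability and without smoothness.

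\begin{algorithm}[htp]
\caption{Directional Preference (DP$(x,z,h)$), for $z\ne0$.}\label{alg:dp}
\begin{algorithmic}[1]
\STATE Compare $f(x+hz/|z|)$ with $f(x)$.
\STATE If the oracle returns ``$\ge$'', return ``$\ip{g(x)}z\ge0$''. Otherwise return ``$\ip{g(x)}z\le0$''.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:sign}
Let $f\in\cF(Q)$ and $\delta>0$, and let $x$ be uniform in a convex body $B\subset\inter Q$. Choose $h_i>0$ such that
\[
B+h_i\BB\subset\inter Q,\qquad h_i(\diam B)^{n-1}\le\delta4^{-i}\vol B .
\]
Consider a procedure whose sign queries depend only on the previous answers and on randomness independent of $x$. Answer its $i$-th query $z$ by $\mathrm{DP}(x,z,h_i)$. Then, with probability at least $1-\delta$, either $f(x)=f^*$ or all the answers are true.
\end{lemma}
\begin{proof}
Fix a unit vector $z$ and a step $h=h_i$. By \eqref{eq:normal}, the answer ``$\le$'' is always true. So an answer can be false only if
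\[
f(x)>f^*,\qquad\ip{g(x)}z<0,\qquad f(x+hz)\ge f(x).
\]
Call such a point $x\in B$ bad. Suppose that $x$ and $x'=x+tz$ are both bad, with $t>h$. Since $\ip{g(x')}{x-x'}>0$, we have $f(x')<f(x)$, and so $x'\in\inter K_x$ by continuity. Then $x''=x+hz$ also lies in $\inter K_x$. As $f(x'')\ge f(x)$, we get $K_{x''}=K_x$, which contradicts Lemma~\ref{lem:normal} at $x''$.

Thus the bad points on each line parallel to $z$ lie in an interval of length $h$. By Fubini's theorem, $x$ is bad with probability at most $\delta4^{-i}$. Once the randomness of the procedure is fixed, there are at most $2^{i-1}$ possible $i$-th queries. A union bound over all of them and over $i$ finishes the proof.
\end{proof}

We now estimate a vector $g\ne0$ from sign queries. They do not determine its length, so we normalize it as $\theta=g/\ip g{z_0}$ for a suitable $z_0$ with $\ip g{z_0}>0$. The query $z-tz_0$ then compares $\ip\theta z$ with $t$. Let $[z]$ be the midpoint of the interval left after $3\ell$ bisection steps in $t$, starting from $[-|z|,|z|]$. If $|\theta|\le1$, then
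\begin{equation}\label{eq:bisect}
\big|[z]-\ip\theta z\big|\le2^{-3\ell}|z| .
\end{equation}

Algorithm~\ref{alg:sketch} builds finer and finer approximations of $\theta$, stops at a random level, and returns the last correction divided by its probability. All the vectors that it draws are independent standard Gaussian vectors, and $C_0$ is a sufficiently large absolute constant.

\begin{algorithm}[htp]
\caption{Multilevel Gradient Direction Estimation (Multilevel-GDE$(\cN,\ell)$).}\label{alg:sketch}
\begin{algorithmic}[1]
\REQUIRE Sign queries to $g\ne0$, a norm $\cN$ with $\E\cN(G)\le1$, an integer $\ell\ge2$.
\STATE Draw $\ell$ vectors. With $2\ell-1$ queries find, among them and their negatives, a vector $z_0$ that maximizes $\ip g{\cdot}$.
\STATE Draw $J$ with $\PP\{J=j\}=2^{-j}$ for $1\le j\le\ell$ and $\PP\{J=0\}=2^{-\ell}$. Set $\theta_0=0$ and $\tau_j=2^{-j}$.
\FOR{$j=1,\dots,J$}
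\STATE Draw $z_1,\dots,z_\ell$. Set $\rho=\tau_j+\max_i\big|[z_i]-\ip{\theta_{j-1}}{z_i}\big|$ and $m=\lceil C_0\ell\rho^2/\tau_j^2\rceil$.
\STATE Draw new $z_1,\dots,z_m$. Set $Y=\theta_{j-1}+\frac1m\sum_{i=1}^m\big([z_i]-\ip{\theta_{j-1}}{z_i}\big)z_i$.
\STATE $\theta_j=\arg\min\{|u|:\cN(u-Y)\le\tau_j\}$.
\ENDFOR
\STATE \textbf{Output:} $\widehat\theta=2^J(\theta_J-\theta_{J-1})$ if $J\ge1$, and $\widehat\theta=0$ if $J=0$.
\end{algorithmic}
\end{algorithm}

In the analysis we imagine that all $\ell$ levels are carried out, although only the first $J$ are paid for. We write $\E_J$ for the expectation over $J$ alone.

\begin{theorem}\label{thm:sketch}
Let $\theta=g/\ip g{z_0}$ and $\sigma=\max\{\ip\theta u:\cN(u)\le1\}$, and let $M$ be the number of queries made by Algorithm~\ref{alg:sketch}. Outside an event that is independent of $J$ and has probability at most $Cne^{-c\ell}$, we have $\cN(\widehat\theta)\le6$ for every value of $J$, and
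\[
|\E_J\widehat\theta-\theta|\le2\ell^{1/4}2^{-\ell/2}\sigma,\qquad
\E_J|\widehat\theta|^2\le12\ell\sigma,\qquad
\E_JM\le C\ell^4\sigma .
\]
\end{theorem}
\begin{proof}
The largest absolute value of $\ell$ standard Gaussian numbers lies in $[1,\sqrt\ell]$, except with probability $Ce^{-c\ell}$. So we may assume that $\ell^{-1/2}\le|\theta|\le1$. By \eqref{eq:gauss}, $\cN\le2|\cdot|$. Hence $|\theta|^2\le\sigma\cN(\theta)\le2\sigma|\theta|$, and $\sigma\ge1/(2\sqrt\ell)$.

We prove by induction that
\begin{equation}\label{eq:levels}
\cN(\theta-\theta_j)\le2\tau_j,\qquad|\theta-\theta_j|^2\le2\sigma\tau_j ,
\end{equation}
discarding events of total probability at most $Cne^{-c\ell}$ at each level. The case $j=0$ follows from the inequalities above.

Let $j\ge1$ and $r=\theta-\theta_{j-1}$. In line~4 we may assume that all $|z_i|\le2^\ell$ and that $|r|\le\max_i|\ip r{z_i}|\le\sqrt\ell\,|r|$. Then \eqref{eq:bisect} gives
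\begin{equation}\label{eq:rho}
\max\{|r|,\tau_j\}\le\rho\le\sqrt\ell\,|r|+2\tau_j .
\end{equation}
In particular, $m\ge C_0\ell$.

Consider line~5, and let $Y'$ be the value of $Y$ with $\ip\theta{z_i}$ in place of $[z_i]$. If $r=0$, then $Y'=\theta$. Otherwise write $z_i=\gamma_ir/|r|+z_i^\perp$ with $z_i^\perp\perp r$. Then
\[
Y'-\theta=\Big(\frac1m\sum_i\gamma_i^2-1\Big)r+\frac{|r|}m\Big(\sum_i\gamma_i^2\Big)^{1/2}G^\perp ,
\]
where $G^\perp$ is a standard Gaussian vector in $r^\perp$. By Jensen's inequality, $\E\cN(G^\perp)\le1$. Except with probability $Ce^{-\ell}$, the first coefficient is at most $C\sqrt{\ell/m}$ in absolute value, and $\cN(G^\perp)\le C\sqrt\ell$. Therefore
\[
\cN(Y'-\theta)\le C|r|\sqrt{\ell/m}\le\tau_j/2
\]
if $C_0$ is large enough. By Markov's inequality we may also assume that $\frac1m\sum_i|z_i|^2\le2^\ell$. Then \eqref{eq:bisect} gives $\cN(Y-Y')\le2^{1-2\ell}\le\tau_j/2$.

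So $\theta$ is feasible in line~6, which proves the first inequality in \eqref{eq:levels}. Since $\theta_j$ is the projection of $0$ on a convex set containing $\theta$, we have $\ip{\theta_j}{\theta-\theta_j}\ge0$. Hence
\[
|\theta-\theta_j|^2\le\ip\theta{\theta-\theta_j}\le2\sigma\tau_j ,
\]
and the induction is complete.

From \eqref{eq:levels} we get $\cN(\theta_j-\theta_{j-1})\le6\tau_j$ and $|\theta_j-\theta_{j-1}|^2\le12\sigma\tau_j$. Thus $\cN(\widehat\theta)\le6$ and
\[
\E_J|\widehat\theta|^2=\sum_{j=1}^\ell2^j|\theta_j-\theta_{j-1}|^2\le12\ell\sigma .
\]
Next, $\E_J\widehat\theta=\theta_\ell$, and $|\theta_\ell-\theta|^2\le2^{1-\ell}\sigma\le2^{2-\ell}\sqrt\ell\,\sigma^2$. Finally, \eqref{eq:levels} and \eqref{eq:rho} show that $m\le C\ell^2\sigma2^j$ at level $j$. This level costs $3\ell(\ell+m)\le C\ell^3\sigma2^j$ queries, and it is reached with probability at most $2^{1-j}$. Summing over $j$ and adding the cost of line~1 gives the bound for $\E_JM$.
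\end{proof}

Both the second moment and the cost are linear in $\sigma$, which the algorithm does not know. The same will be true of the progress guaranteed by $\theta$, and so $\sigma$ will cancel.

\section{Quasi-convex optimization by comparisons}\label{sec:method}

\begin{problem}[Comparison-based optimization over a convex body]\label{prob}
We are given $Q$, $\eps$, and a comparison oracle for an unknown $f\in\cF(Q)$. The goal is to return an $\eps$-solution with probability at least $2/3$. We denote by $\mathrm{Comp}(Q,\eps)$ the least number of comparisons with which a randomized method can do this for every $f\in\cF(Q)$.
\end{problem}

Our method for Problem~\ref{prob} is Algorithm~\ref{alg:main}. In it, $C_2$ and then $C_1$ are chosen as sufficiently large absolute constants. At the price of doubling $\Lambda$, a norm $\cN_\mu$ satisfying \eqref{eq:laplace} and $\E\cN_\mu(G)\le1$ can be taken from a fixed countable dense family of norms, so that it depends measurably on $\xi$.

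\begin{algorithm}[htp]
\caption{Comparison-based Exponential Weights (Comparison-EW).}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE A convex body $Q$, accuracy $\eps\in(0,1)$.
\STATE Set $\xi=0$, $\ell=\lceil C_1\log\frac{3n}\eps\rceil$, $\eta=\frac{\eps}{576\Lambda^2\ell}$, $T=\lceil C_2\Lambda^3\ell^5\frac{n}{\eps^2}\log\frac2\eps\rceil$.
\WHILE{fewer than $T$ comparisons have been made}
\STATE Let $b$ and $\Sigma$ be the mean and covariance of the density proportional to $e^{-\ip\xi y}$ on $Q$. Let $\mu$ and $P$ be the images of this measure and of $Q$ under $y\mapsto\Sigma^{-1/2}(y-b)$.
\STATE Set $\cN(u)=\frac13\left(\cN_\mu(u)+\Lambda^{-1}\|u\|_P+\Lambda^{-1}\|-u\|_P\right)$.
\STATE Draw $x$ uniformly from $B=b+\frac\eps8(Q-b)$, and store it.
\STATE $\widehat\theta\leftarrow$ Multilevel-GDE$(\cN,\ell)$. Answer its $i$-th query $z$ by DP$(x,\Sigma^{1/2}z,h_i)$, with $h_i$ as in Lemma~\ref{lem:sign} for $\delta=e^{-\ell}$. Leave the loop as soon as the total number of comparisons reaches $T$.
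\STATE $\xi\leftarrow\xi+\eta\Sigma^{-1/2}\widehat\theta$.
\ENDWHILE
\STATE \textbf{Output:} the best stored point, found with at most $T$ further comparisons.
\end{algorithmic}
\end{algorithm}

By Theorems~\ref{thm:known}(c) and~\ref{thm:laplace}, the norm in line~4 satisfies $\E\cN(G)\le1$. The vector estimated in line~6 is $\Sigma^{1/2}g(x)$. We call an iteration \emph{irregular} if $f(x)>f^*$ and, when all $\ell$ levels are carried out, some answer of DP is false or the conclusions of Theorem~\ref{thm:sketch} fail. This event does not depend on $J$. By Lemma~\ref{lem:sign} and Theorem~\ref{thm:sketch}, its probability given the past is at most $Cne^{-c\ell}$.

Let $y_0$ be the centroid of $Q_{\eps/2}$, and put $\Phi_0=n\log(2/\eps)$. We use the potential
\[
\Phi(\xi)=\Phi_0+\log\left(\frac1{\vol Q}\int_Qe^{-\ip\xi{y-y_0}}\,dy\right).
\]
Clearly $\Phi(0)=\Phi_0$. Restricting the integral to $Q_{\eps/2}$ and applying Jensen's inequality shows that $\Phi\ge0$.

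\begin{lemma}\label{lem:margin}
If the point $x$ in line~5 is not $\eps$-good, then
\[
\ip{g(x)}{b-y_0}\ge\frac\eps4\max_{y\in Q}\ip{g(x)}{y-b}.
\]
\end{lemma}
\begin{proof}
Write $g=g(x)$, and let $s$ be the maximum on the right. For $y\in Q$, the point $y_0+\frac\eps2(y-x_*)$ lies in $Q_\eps$, and so does $x_*$. Since $x$ is not $\eps$-good,
\[
\ip g{x-y_0}\ge\frac\eps2\ip g{y-x_*}\ge\frac\eps2\ip g{y-x}.
\]
Maximize over $y$ and use $\ip g{x-b}\le\eps s/8$. This gives
\[
\ip g{b-y_0}\ge\frac\eps2\Big(s-\frac{\eps s}8\Big)-\frac{\eps s}8\ge\frac{\eps s}4 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:drift}
Suppose that an iteration starts with $\Phi(\xi)\le8\Phi_0$, is not irregular, and has a point $x$ that is not $\eps$-good. Let $\xi^+$ be the new value of $\xi$ and $M$ the number of comparisons in this iteration, when it is not interrupted. Then
\[
\E_J\left[\Phi(\xi^+)+\beta M\right]\le\Phi(\xi),\qquad\text{where }\ \beta=\frac{c\,\eps^2}{\Lambda^3\ell^5}.
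\]
\end{lemma}
\begin{proof}
Let $a=\Sigma^{-1/2}(b-y_0)$, and let $\varphi$ be the logarithmic Laplace transform of $\mu$. For every $u$,
\begin{equation}\label{eq:step}
\Phi(\xi+\Sigma^{-1/2}u)=\Phi(\xi)+\varphi(-u)-\ip ua .
\end{equation}
Take $u$ of length $c$ in the direction of $a$. Then \eqref{eq:borell} and $\Phi\ge0$ give $|a|\le C\Phi_0$.

Let $\theta$ and $\sigma$ be as in Theorem~\ref{thm:sketch}. Since $\|\cdot\|_P\le3\Lambda\cN$, we have $\sigma\le3\Lambda\max_{w\in P}\ip\theta w$. The vector $\theta$ is a positive multiple of $\Sigma^{1/2}g(x)$, so Lemma~\ref{lem:margin} yields
\[
\ip\theta a\ge\frac\eps4\max_{w\in P}\ip\theta w\ge\frac{\eps\sigma}{12\Lambda}.
\]
If $C_1$ is large enough, the bias satisfies
\[
|a|\,|\E_J\widehat\theta-\theta|\le C\Phi_0\ell^{1/4}2^{-\ell/2}\sigma\le\frac{\eps\sigma}{48\Lambda}.
\]
For every value of $J$ we have $\cN_\mu(\eta\widehat\theta)\le3\eta\,\cN(\widehat\theta)\le18\eta\le1/\Lambda$. So Theorem~\ref{thm:laplace} applies, even when $|\eta\widehat\theta|$ is large, and
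\[
\E_J\varphi(-\eta\widehat\theta)\le\Lambda\eta^2\,\E_J|\widehat\theta|^2\le12\Lambda\ell\eta^2\sigma=\frac{\eta\eps\sigma}{48\Lambda}.
\]
Substituting these three bounds in \eqref{eq:step} with $u=\eta\widehat\theta$, we find
\[
\E_J\Phi(\xi^+)\le\Phi(\xi)-\frac{\eta\eps\sigma}{24\Lambda}.
\]
It remains to use $\E_JM\le C\ell^4\sigma$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:upper}
Let $Q\subset\R^n$ be any convex body, $f\in\cF(Q)$ and $0<\eps<1$. Algorithm~\ref{alg:main} makes at most
\[
2T=\mathcal O\left(\frac n{\eps^2}\log^C\frac{3n}\eps\right)
\]
comparisons, all between points of $Q$. With probability at least $3/4$, one of the stored points is $\eps$-good, and the output is an $\eps$-solution.
\end{theorem}
\begin{proof}
Choose $C_2$ so that $\beta T\ge8\Phi_0$. Imagine that the loop runs forever without interruption. Let $Z_t$ be the value of $\Phi(\xi)$ after $t$ iterations, plus $\beta$ times the number of comparisons made in them. We freeze $Z$ just before the first iteration that violates a hypothesis of Lemma~\ref{lem:drift}.

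These hypotheses do not involve the variable $J$ of that iteration. So the frozen process is a non-negative supermartingale with $Z_0=\Phi_0$. By the maximal inequality, $\sup_tZ_t<8\Phi_0$ with probability at least $7/8$.

Assume that this event occurs. Every iteration makes a comparison, and $\beta T\ge8\Phi_0$. Hence the process is frozen at an iteration that starts when fewer than $T$ comparisons have been made. This iteration is among the first $T$, and the actual algorithm stores its point $x$. It starts with $\Phi(\xi)<8\Phi_0$, so either it is irregular or $x$ is $\eps$-good.

The probability that one of the first $T$ iterations is irregular is at most $CTne^{-c\ell}$, which is below $1/8$ for large $C_1$. So an $\eps$-good point is stored with probability at least $3/4$. The output is at least as good as this point.
\end{proof}

The failure probability can be reduced to $\delta$ by taking the best output of $\mathcal O(\log(2/\delta))$ independent runs. For convex $f$, the output satisfies \eqref{eq:relative}, and each comparison can be replaced by two function values.

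We next return to the setting of \cite{Gasnikov}. For a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$, the accuracy there is measured by
\[
v_f(x,x_*)=\frac{\ip{\nabla f(x)}{x-x_*}}{\|\nabla f(x)\|_*},
\]
with $v_f=0$ when $\nabla f(x)=0$.

\begin{corollary}
Let $\|\cdot\|$ be any norm on $\R^n$, and let $f$ be differentiable and strictly quasi-convex. Suppose that $f$ has a minimizer with $\|x_*-x_1\|\le D$, where $x_1$ and $D$ are known, and let $0<\eps\le D$. Then Algorithm~\ref{alg:main} can be run with
\[
\mathcal O\left(\frac{nD^2}{\eps^2}\log^C\frac{3nD}\eps\right)
\]
comparisons so that, with probability at least $3/4$, some stored point $x$ has $v_f(x,x_*)\le\eps$, and the output satisfies $f(\widehat x)\le\max\{f(y):\|y-x_*\|\le\eps\}$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:upper} to $Q=\{y:\|y-x_1\|\le D\}$ with accuracy $\eps'=\eps/(2D)$. Every $y\in Q_{\eps'}$ has $\|y-x_*\|\le\eps$. This gives the bound for $f(\widehat x)$. An $\eps'$-good point $x$ either has $\nabla f(x)=0$, or satisfies
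\[
\ip{\nabla f(x)}{x-x_*}<\ip{\nabla f(x)}{y-x_*}\le\eps\|\nabla f(x)\|_*
\]
for some $y\in Q_{\eps'}$.
\end{proof}

For $\eps<n^{-1/2}$ we use cutting planes instead. For convex functions given by their values, the next bound is that of \cite{Protasov}. With Lemma~\ref{lem:sign}, the center-of-gravity method gives it for $\cF(Q)$.

\begin{proposition}\label{prop:cog}
$\mathrm{Comp}(Q,\eps)\le Cn^2\log(3n)\log(2/\eps)$.
\end{proposition}
\begin{proof}
Maintain a convex body $K$, initially $Q$. At each step use coordinates in which the uniform measure on $K$ is isotropic, so that $\BB\subset K\subset(n+1)\BB$; see \cite{BGVV}. Draw $x$ uniformly from $\frac1{10}\BB$, and let $\theta$ be the unit gradient direction at $x$. As in \cite{ZL}, find its largest coordinate in absolute value and bisect on the ratios of the other coordinates to it. With $\mathcal O(n\log(3n))$ sign queries this gives a unit vector $\theta'$ with $|\theta'-\theta|\le1/(10n+10)$. Replace $K$ by $K\cap\{\ip{\theta'}{\cdot}\le1/5\}$.

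By Lemma~\ref{lem:sign}, we can ensure that with probability at least $3/4$ all the answers at non-optimal points are true. Then the inclusion $Q_\eps\subset K$ is preserved as long as $x$ is not $\eps$-good. An isotropic log-concave density on the line is at most $1$, so by Gr\"unbaum's inequality each step removes at least a fraction $1/e-1/5$ of the volume. Since $\vol Q_\eps=\eps^n\vol Q$, an $\eps$-good point occurs within $Cn\log(2/\eps)$ steps. Return the best of the points $x$.
\end{proof}

\section{A lower bound for every convex body}\label{sec:lower}

We use a maximum of random linear functions and control the posterior mean of the sum of their gradients. This method is due to \cite{ZZQL}, where it is applied to the Euclidean ball. The next two lemmas prove the version that we need.

By a \emph{restricted Gaussian} we mean a law with density proportional to $e^{-|a|^2/2}$ on a convex set, taken with respect to the Lebesgue measure on the affine hull of this set. By the Brascamp--Lieb inequality, such a law and all its exponential tilts have covariance at most $I$. Hence $\E e^{\ip u{a-\E a}}\le e^{|u|^2/2}$.

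\begin{lemma}\label{lem:slice}
Let $a$ be a restricted Gaussian vector, let $Y=\ip ax$ be non-constant, and put $D(v)=\E[a\mid Y=v]-\E a$. Then $\E\exp(|D(Y)|^2/8)\le4$.
\end{lemma}
\begin{proof}
Rescale $x$ so that the density $\rho$ of $Y$ has supremum $1$. By Pr\'ekopa's theorem, the function
\[
\rho_u(v)=\rho(v)\,\E\big[e^{\ip u{a-\E a}}\,\big|\,Y=v\big]
\]
is log-concave. Its integral is at most $e^{|u|^2/2}$. Integrating the inequality $\sqrt{\rho_u(v)\rho_u(t)}\le\rho_u(\frac{v+t}2)$ in $t$, we get
\begin{equation}\label{eq:slice}
\sqrt{\rho_u(v)}\int\sqrt{\rho_u(t)}\,dt\le2e^{|u|^2/2}.
\end{equation}
Jensen's inequality gives $\rho_u\ge\rho\,e^{\ip uD}$. Since $\sqrt\rho\ge\rho$, it follows that $\int\sqrt{\rho_u}\ge\E e^{\ip u{D(Y)}/2}\ge1$. So \eqref{eq:slice} implies $\rho(v)e^{\ip u{D(v)}}\le4e^{|u|^2}$. Taking $u=D(v)/2$, we obtain $e^{|D(v)|^2/8}\le2/\sqrt{\rho(v)}$. Finally, \eqref{eq:slice} with $u=0$ gives $\int\sqrt\rho\le2$.
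\end{proof}

\begin{lemma}\label{lem:energy}
Let $a_1,\dots,a_k$ be independent standard Gaussian vectors in $\R^n$, and let $S=\sum_ia_i$. Suppose that a deterministic method adaptively observes $T$ values of the function $\max_i\ip{a_i}{\cdot}$ and outputs a vector $b$ with $|b|\le R$. Then
\[
\E\ip Sb^2\le R^2\left(k+CT\log(3k)\right).
\]
\end{lemma}
\begin{proof}
We give the method more information. For a query $x$, let $\mathcal I$ be the set of indices for which $Y_i=\ip{a_i}x$ is not determined by the past. If $\mathcal I\ne\emptyset$, we reveal $v=\max_{i\in\mathcal I}Y_i$ and the almost surely unique index $i_*$ that attains it. Together with the past, this determines the requested value.

By induction, the vectors $a_i$ are independent restricted Gaussians given the past. Indeed, the observation conditions $a_{i_*}$ on $Y_{i_*}=v$, and each other $a_i$ with $i\in\mathcal I$ on $Y_i<v$. In particular, the conditional covariance of $S$ is always at most $kI$. Let $S_t$ be the conditional mean of $S$ after $t$ queries. Then $\E\ip Sb^2\le R^2(k+\E|S_T|^2)$. Since $S_t$ is a martingale with $S_0=0$, it suffices to show that $\E|S_{t+1}-S_t|^2\le C\log(3k)$.

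Condition on the past. For $i\in\mathcal I$ put $D_i=\E[a_i\mid Y_i]-\E a_i$. By independence,
\[
S_{t+1}-S_t=\E\Big[\sum_{i\in\mathcal I}D_i\,\Big|\,i_*,v\Big].
\]
Let $\kappa=C\sqrt{\log(3k)}$. Write $D_i=D_i'+D_i''$, where $D_i'$ is $D_i\mathbf 1\{|D_i|\le\kappa\}$ minus its mean. Both parts are centered, and $|D_i'|\le2\kappa$. By Lemma~\ref{lem:slice}, $\E|D_i''|^2\le1/k$, and so $\E|\sum_iD_i''|^2\le1$.

Let $F_i$ be the distribution function of $Y_i$, and let $q_i=1-F_i(v)$. As $D_i'$ is centered and bounded,
\[
\big|\E[D_i'\mid Y_i<v]\big|\le2\kappa\min\Big\{1,\frac{q_i}{1-q_i}\Big\}\le4\kappa q_i .
\]
Consequently,
\[
\Big|\E\Big[\sum_{i\in\mathcal I}D_i'\,\Big|\,i_*,v\Big]\Big|\le2\kappa+4\kappa\sum_{i\in\mathcal I}q_i\le2\kappa-4\kappa\log\prod_{i\in\mathcal I}F_i(v).
\]
The product is the continuous distribution function of $v$, evaluated at $v$, so it is uniform on $[0,1]$. The right-hand side therefore has second moment at most $C\kappa^2$.
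\end{proof}

To pass to a general body we put it in the isotropic position. We also add a penalty that makes points of large Euclidean norm useless.

\begin{theorem}\label{thm:lower}
There is a polylogarithm $\Lambda_1\ge16$ with the following property. Let $Q\subset\R^n$ be any convex body. Suppose that a randomized method makes at most $T$ queries, anywhere in $\R^n$, and returns an $\eps$-solution on $Q$ with probability at least $2/3$ for every convex $f:\R^n\to\R$. Then
\[
T\ge\Lambda_1^{-3}\min\{n/\eps^2,\,n^2\}
\]
in each of the following cases:
\begin{enumerate}
\item[(a)] the queries are comparisons and $\eps\le1/16$;
\item[(b)] the queries are exact function values and $\eps\le1/\Lambda_1$.
\end{enumerate}
\end{theorem}
\begin{proof}
It suffices to consider deterministic methods and a random function. Put $W=Q-Q$.

\emph{Step 1: a counting bound.} Let $\eps\le1/16$ and $f(x)=\|x-y\|_W$, with $y$ uniform in $Q$. An $\eps$-solution satisfies $\|\widehat x-y\|_W\le\eps$. By the Rogers--Shephard inequality $\vol W\le4^n\vol Q$, a fixed point is an $\eps$-solution with probability at most $4^{-n}$. A method with $T$ comparisons has at most $2^T$ outputs, so $T\ge n$.

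This proves (a) for $\eps>1/\Lambda_1$. It also shows that at least one query of either kind is needed, which settles both cases for bounded $n$. From now on $n$ is larger than a suitable constant and $\eps\le1/\Lambda_1$. Since two values determine a comparison, it is enough to treat function values.

\emph{Step 2: the position of $Q$.} The problem is affine invariant, so we may assume that the uniform measure $\mu$ on $Q$ is isotropic. By Theorem~\ref{thm:known}(c), $\E\|G\|_Q\le\Lambda$.

We also need a bound for the width $w(u)=\max_{z\in W}\ip uz$. Such a bound is due to E.~Milman \cite{Milman}, and it also follows from Theorem~\ref{thm:laplace}. Indeed, for $y\in Q$ the set $(y+Q)/2$ has measure $2^{-n}$ and centroid $y/2$, so $\varphi(u)\ge\ip uy/2-n\log2$. If $\cN_\mu(u)=1/\Lambda$, then $|u|\le2\sqrt n/\Lambda$ and $\varphi(u)\le4n$, so $\ip uy\le10n$. Hence $w\le20n\Lambda\cN_\mu$ and $\E w(G)\le20n\Lambda$.

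\emph{Step 3: the hard function.} Let $1\le k\le cn/\log(3n)$, and let $a_i$ and $S$ be as in Lemma~\ref{lem:energy}. Put
\[
\alpha=\frac1{100\Lambda},\qquad R=10\alpha\sqrt n,\qquad M=Cn\Lambda\log(3n),\qquad\Delta=\frac{\alpha n}{4\sqrt k},
\]
and define the convex function
\[
f(x)=\max_{i\le k}\ip{a_i}x+M\min_{|b|\le R}\|x-b\|_W .
\]
Let $\bar x=-\alpha S/\sqrt k$, which has the law of $\alpha G$. Each of the events
\begin{equation}\label{eq:events}
\max_iw(a_i)\le M,\qquad\bar x\in Q,\qquad|\bar x|\le R,\qquad\min_i\ip{a_i}S\ge n/2
\end{equation}
has probability at least $0.99$. The first follows from \eqref{eq:gauss}, and the next two from Markov's inequality. For the last one, $3n/4\le|a_i|^2\le2n$ except with probability $2e^{-cn}$. Given such an $a_i$, the Gaussian variable $\ip{a_i}{S-a_i}$ is below $-n/4$ with probability at most $e^{-n/(64k)}$. A union bound over $i$ suffices.

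On the events \eqref{eq:events} we have $f^*\le f(\bar x)\le-2\Delta$. Each of the two terms of $f$ varies by at most $M$ on $Q$, so $\max_Qf-f^*\le2M$.

\emph{Step 4: the output.} Let $\widehat x$ be the output of the method, and let $b$ attain the minimum in the definition of $f(\widehat x)$. On the first event in \eqref{eq:events},
\[
f(\widehat x)\ge\max_i\ip{a_i}b\ge\ip Sb/k .
\]
The second term of $f$ is not random, so Lemma~\ref{lem:energy} applies to $b$. By Chebyshev's inequality,
\[
\PP\{\ip Sb\le-k\Delta\}\le\frac{R^2\left(k+CT\log(3k)\right)}{k^2\Delta^2}=\frac{1600\left(k+CT\log(3k)\right)}{nk}.
\]
If $T\le cnk/\log(3n)$, this is at most $0.01$. Then, with probability at least $0.95$, we have both $f(\widehat x)-f^*>\Delta$ and $\max_Qf-f^*\le2M$. By \eqref{eq:relative}, $\widehat x$ is then not an $\eps$-solution, provided that $\Delta\ge2\eps M$. This condition holds for
\[
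k=\left\lfloor\min\left\{\frac{c}{\eps^2\Lambda^4\log^2(3n)},\ \frac{cn}{\log(3n)}\right\}\right\rfloor ,
\]
and $k\ge1$ if $\Lambda_1$ is large enough. Hence $T>cnk/\log(3n)$, which gives the claim.
\end{proof}

Combining Theorem~\ref{thm:upper}, Proposition~\ref{prop:cog} and Theorem~\ref{thm:lower}, we obtain the complexity of Problem~\ref{prob} up to logarithmic factors.

\begin{theorem}\label{thm:final}
There is an absolute constant $C$ such that \eqref{eq:main} holds for every $n\ge1$, every convex body $Q\subset\R^n$ and every $0<\eps\le1/16$. For $\eps\le1/\Lambda_1$, the same two bounds hold for the number of exact function values that a randomized method needs to find an $\eps$-solution for a continuous convex function on $Q$.
\end{theorem}

\end{document}
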